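# Reachable States in Incompressible Optimal Transport: Finitely Many Phases and Subcritical Sobolev Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which configurations of a passive scalar can be produced exactly by incompressible stirring of finite effort, and how much effort each requires. Effort is measured by $\int\|\nabla v_t\|_{L^p}\,dt$ with $1<p<d$, which includes the enstrophy in three dimensions. The domain is the flat torus or the cube with no-slip walls. For densities with finitely many values, we determine the entire reachable set of a layered state. At each point, consider the dyadic cubes in which the phase of that point has volume fraction $\vartheta\le 1/2$, and sum $\vartheta^{-1/d}$ over these cubes. A density with the correct phase volumes is reachable if and only if this sum lies in $L^p$. Its $L^p$ norm equals the minimal effort up to additive and multiplicative constants. No regularity of the target is assumed. We deduce the sharp order of the cost of dispersing a dilute phase, and the sharp logarithmic modulus of continuity that guarantees reachability.

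**Keywords:** fluid mixing, incompressible optimal transport, reachability, enstrophy, DiPerna–Lions flows

## 1 Introduction

Stirring rearranges a passive scalar without changing the volumes of its level sets. Emerick, Igraszek and Bamieh (2026) organize the optimal mixing problem around the geometry of these rearrangements. The least effort needed to pass between two states is a metric on each class of mutually reachable states, and efficient mixers are its geodesics. They argue that enstrophy is the appropriate effort. They leave open the description of the reachable sets, and their metric is known only through its defining control problem.

Necessary conditions for reachability come from the theory of transport by Sobolev fields. Following a question of Bressan (2003), Crippa and De Lellis (2008) proved that mixing to scale $\varepsilon$ costs at least $c|\log\varepsilon|$ when $p>1$; see also Seis (2013) and Iyer, Kiselev and Xu (2014). Léger (2018), Bruè and Nguyen (2021), and Meyer and Seis (2022) showed that a logarithmic derivative of the scalar is propagated. The estimate of Bruè and Nguyen is optimal within their scale of spaces. We will see that the regularity it provides is far from sufficient for reachability.

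On the constructive side, Alberti, Crippa and Mazzucato (2019) and Elgindi and Zlatoš (2019) built exponential mixers. The closest work on prescribed targets is that of Yao and Zlatoš (2017). They unmix a planar set of scale $2^{-k}$, up to an error $\kappa$, at cost $C\kappa^{-1+1/p}k^{2-1/p}$. They also reach every measurable set exactly when the effort is weakened to $\dot W^{s,p}$ with $s<1/p$. To our knowledge, no condition that is both necessary and sufficient was known for a $W^{1,p}$ effort.

We give such a condition for $1<p<d$, together with a two-sided formula for the distance to a layered state. The formula is nonlinear in the density. It has the form of the landscape function of branched transport (Santambrogio 2007) at the critical exponent $1-1/d$, and of a majorizing-measure integral (Talagrand 1990). Our lower bound builds on the two-particle argument of Crippa and De Lellis. Our upper bound uses transpositions of cubes, as in Shnirelman (1985) and Bianchini and Zizza (2021), and sorts from small cells to large ones, as in Yao and Zlatoš. The main difficulty is that, to attain the exact $L^p$ bound, our construction must work on nested scales at the same time.

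Section 2 states the result, and Section 3 develops a calculus for the functional. Section 4 proves necessity. Section 5 constructs elementary moves, which Section 6 assembles into a proof of sufficiency. Section 7 treats two special cases, and Section 8 discusses what remains open.

Our results concern densities with finitely many values, and the reachability classes of layered states. They do not cover $p\ge d$, and in particular they do not cover the enstrophy in two dimensions.

## 2 Problem Formulation

Fix $d\ge2$ and $1<p<d$, and put $\alpha=1-p/d$. We identify $\mathbb T^d$ with $Q_0=[0,1)^d$ and ignore null sets. Constants implied by $\lesssim$ depend only on $d$ and $p$. The dynamics are
$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \nabla\cdot v=0,\qquad v\in L^1(0,1;W^{1,p}).$$
By DiPerna and Lions (1989), bounded solutions are unique and are transported by an essentially invertible, measure-preserving flow. The *cost* of $v$ is $\int_0^1\|\nabla v_t\|_p\,dt$. Let $m_p(\rho_a,\rho_b)\in[0,\infty]$ be the infimal cost of carrying $\rho_a$ to $\rho_b$. Thus $m_2$ is the enstrophy metric of Emerick et al.

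Suppose that $\rho$ is measurable and takes at most $n$ values. Its *layered state* $\rho^\flat$ is the nondecreasing function of $x_1$ with the same distribution.

**Problem (Reachability).** Decide whether $m_p(\rho^\flat,\rho)$ is finite, and estimate it.

Let $Q_k(x)$ be the dyadic cube of side $2^{-k}$ containing $x$. Define
$$\vartheta_k(x)=\frac{|\{y\in Q_k(x):\rho(y)=\rho(x)\}|}{|Q_k(x)|},\qquad S_\rho(x)=\sum_{k\ge0:\ \vartheta_k(x)\le1/2}\vartheta_k(x)^{-1/d}.$$

**Theorem 1 (Reachability and Transfer Cost).** *Let $1<p<d$. There is $C=C(d,p,n)$ such that every measurable $\rho$ with at most $n$ values satisfies*
$$C^{-1}\big(1+\|S_\rho\|_{L^p}\big)\ \le\ 1+m_p(\rho^\flat,\rho)\ \le\ C\big(1+\|S_\rho\|_{L^p}\big).$$
*In particular, $\rho$ is reachable from $\rho^\flat$ if and only if $S_\rho\in L^p$. The same holds if velocities are required to vanish on $\partial Q_0$.*

*Remark.* A droplet filling a fraction $\vartheta$ of a cube must travel $\vartheta^{-1/d}$ of its own diameters to cross that cube. So $S_\rho(x)$ represents the total strain needed to deliver the particle at $x$.

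For a set $A$ we write $S_A=S_{1_A}$. If $A_1,\dots,A_n$ are the phases of $\rho$, then
$$\max_iS_{A_i}\le S_\rho\le\sum_iS_{A_i}.\tag{1}$$

## 3 Dyadic Structure of the Problem

We first study the functional for abstract mass distributions on the dyadic tree (Section 3.1), and then return to sets (Section 3.2). From now on, cubes are dyadic subcubes of $Q_0$ unless stated otherwise. We write $k(Q)$ for the generation, $\ell(Q)$ for the side, and $\hat Q$ for the parent of $Q$.

### 3.1 Loads

A *load* is a finitely supported nonnegative measure $\mu$ on the set of cubes. Write $\mu[Q]$ for the mass of all subcubes of $Q$, including $Q$. Every finitely supported nonnegative function with $\mu[Q]\ge\sum_{\hat P=Q}\mu[P]$ arises in this way. We write $\nu\preceq\mu$ if $\nu[Q]\le\mu[Q]$ for all $Q$. Define
$$\lambda_Q=\ell(Q)\,\mu[Q]^{-1/d},\qquad T_\mu(q)=\sum_{Q\supseteq q}\lambda_Q,\qquad W(\mu)=\int T_\mu^p\,d\mu .$$

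We regard $\mu$ as a standard nonatomic measure space of *particles* $\omega$, each with a destination cube $q(\omega)$. Put $\Omega_Q=\{\omega:q(\omega)\subseteq Q\}$ and $\lambda_k=\sum_{k(Q)=k}\lambda_Q1_{\Omega_Q}$. Then
$$\int_{\Omega_Q}\lambda_k^d\,d\mu\le|Q|=\lambda_Q^d\,\mu[Q]\qquad(k\ge k(Q)).\tag{2}$$

We will use the following *placement principle*, familiar from sparse families (Lerner and Nazarov 2019). Let $Y_Q$ be subsets of a nonatomic measure space $(Y,\sigma)$, nested and disjoint as the cubes are. Suppose $\mu[Q]\le\sigma(Y_Q)$ for all $Q$. Then there is a measure-preserving injection $y$ with $y(\omega)\in Y_{q(\omega)}$. To construct it, serve the smallest destinations first. The hypothesis leaves enough room at each step.

**Lemma 2.** *Let $p<s\le d$ and $a_Q\ge0$. Let $f_Q\ge0$ vanish outside $\Omega_Q$ and satisfy $\int f_Q^s\,d\mu\le\mu[Q]$. Then*
$$\Big\|\sum a_Qf_Q\Big\|_p\le C_s\Big\|\sum a_Q1_{\Omega_Q}\Big\|_p.$$

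*Proof.* Let $\mathcal M$ be the maximal operator of the family $\{\Omega_Q\}$. For $\varphi\ge0$, Hölder's inequality gives $\int\varphi f_Q\le\int_{\Omega_Q}(\mathcal M\varphi^{s'})^{1/s'}$. Since $p'>s'$, the claim follows by duality and Doob's inequality. ∎

A *chain load* of mass $a$ from $R$ is defined by a finite nested sequence of cubes of consecutive generations, starting at $R$. It equals $\min(a,|P|)$ on each cube $P$ of the sequence and $\min(a,|R|)$ on the ancestors of $R$, and it vanishes elsewhere.

A bijection $\phi$ of $Q_0$ is *tame* if each cube $P$ can be assigned a cube $Q(P)\supseteq\phi^{-1}P$ so that $\sum_{Q(P)=Q}\ell(P)\lesssim\ell(Q)$ for every $Q$.

**Lemma 3 (Calculus of Loads).**

(a) *$W(\mu+\nu)\le W(\mu)+W(\nu)$ and $W(\mu)\ge\mu[Q_0]^\alpha$.*

(b) *If $\nu\preceq\mu$, then $W(\nu)\lesssim W(\mu)$.*

(c) *If $W(\mu)\lesssim w$ and $\int T_\mu^p\,d\nu\lesssim\varepsilon w$, then $W(\nu)\lesssim\varepsilon^\alpha w$.*

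(d) *$\sum_Q(k(Q)+1)^{p-1}\lambda_Q^p\,\mu[Q]\lesssim W(\mu)$.*

(e) *Let $\chi_R$ be chain loads of masses $a_R\lesssim|R|$ from cubes $R$, and let $\nu\ge\sum a_R\delta_R$ as measures. Then $W(\nu+\sum\chi_R)\lesssim W(\nu)+\sum\ell(R)^pa_R^\alpha$. A single chain load of mass $a\lesssim 1$ from $Q_0$ has $W\lesssim a^\alpha$.*

(f) *If $\phi$ is tame and maps each destination of $\mu$ onto a cube, then $W(\phi_\#\mu)\lesssim W(\mu)$.*

*Proof.* (a) Adding mass decreases $T$, and $T\ge\lambda_{Q_0}$.

(b) Place the particles of $\nu$ among those of $\mu$, so that $\Omega^\nu_Q\subseteq\Omega_Q$. Apply Lemma 2 with $s=d$, $a_Q=\lambda_Q$ and $f_Q=(\mu[Q]/\nu[Q])^{1/d}1_{\Omega_Q^\nu}$.

(c) Since $T_{\nu+\varepsilon\mu}\le\varepsilon^{-1/d}T_\mu$, we have $W(\nu+\varepsilon\mu)\lesssim\varepsilon^\alpha w$. Now use (b).

(d) For $j\ge1$, let $T_j=\sum_{2^{j-1}\le k<2^j}\lambda_k$, and take $2^j\le m<2^{j+1}$. By (2), Lemma 2 applies on the generations of $T_j$ with $a_Q=\lambda_Q$ and $f_Q=1_{\Omega_Q}\lambda_m/\lambda_Q$. It gives $2^j\|\lambda_m\|_p\lesssim\|T_j\|_p$. Sum over $m$, using $\sum T_j^p\le T_\mu^p$. Generations $0$ and $1$ are immediate.

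(e) Consider a particle of $\chi_R$ that passes through exactly $j$ chain cubes of volume below $a_R$. It has $T\le T_\nu(R)+2\ell(R)a_R^{-1/d}+j$. Such particles have mass $\lesssim2^{-dj}a_R$. Sum over $j$ and $R$. For a single chain from $Q_0$, the term $T_\nu(R)$ is absent.

(f) Let $\Omega'_P=\{\omega:\phi(q(\omega))\subseteq P\}$, so that $\Omega'_P\subseteq\Omega_{Q(P)}$. The new function $T$ equals $\sum_Q\lambda_Qf_Q$, where
$$f_Q=\lambda_Q^{-1}\sum_{Q(P)=Q}\ell(P)\,\mu(\Omega_P')^{-1/d}1_{\Omega'_P}.$$
Tameness gives $\|f_Q\|_d\lesssim\mu[Q]^{1/d}$, so Lemma 2 applies. ∎

### 3.2 The Load of a Set

Color a measurable set $A$ black and its complement white. Put
$$e_A[Q]=\min(|Q\cap A|,|Q\setminus A|).$$
The restriction $e_A^N$ of $e_A$ to generations at most $N$ is a load.

**Lemma 4.** *We have $\sup_NW(e_A^N)\asymp\|S_A\|_p^p$. Moreover,*
$$\|S_A\|_p\lesssim\sum_k\Big(\sum_{k(Q)=k}e_A[Q]\Big)^{\alpha/p}.\tag{3}$$

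*Proof.* By placement, each particle of $e_A^N$ has a black representative $x^+$ and a white representative $x^-$ in its destination. Both have law at most Lebesgue measure. In each ancestor of the destination, one of the two has the minority color. Hence $T\le S_A(x^+)+S_A(x^-)$.

Conversely, suppose the terms of $S_A(x)$ with $k\le N$ sum to more than $u$. Then $x$ lies in a maximal cube $Q$ with $e^N_A[Q]>0$ and $T(Q)>u$, and $x$ has the minority color in some subcube of $Q$. Among such points of $Q$, those of the minority color of $Q$ have volume at most $e_A[Q]$. So do those of the other color, since they lie in maximal subcubes at least half filled by the first color. Thus the set of all such $x$ has volume at most twice the mass of $\{T>u\}$. Integrate in $u$.

Finally, (3) follows from the triangle inequality in $k$ and Jensen's inequality. ∎

By (3), slabs $\{a<x_1<b\}$ have $\|S\|_p\lesssim1$. Since $e_{A\cap A'}\le e_A+e_{A'}$, Lemmas 3 and 4 also give
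$$\|S_{A\cap A'}\|_p\lesssim\|S_A\|_p+\|S_{A'}\|_p.\tag{4}$$

## 4 Necessary Conditions

We now prove the lower bound of Theorem 1. By (1), it suffices to treat a single phase. We attach to each particle several nearby *witnesses* and follow them backward in time. Witnesses of a dilute phase are spread over a large volume, and this gains a power of the volume fraction.

**Proposition 5.** *If $v$ carries a slab $A_0$ to $A$, then $\|S_A\|_p\lesssim1+\int_0^1\|\nabla v_t\|_p\,dt$.*

*Proof.* Let $\mu=e_A^N$, with representatives $x^\pm$ as in Lemma 4. We bound $\|T_\mu\|_p$ uniformly in $N$.

*Step 1: Selection of scales.* Let $k$ range over powers of two, and put $T^*=\sum k\lambda_k$. By (2) and Lemma 2, $\|T_\mu\|_p\lesssim1+\|T^*\|_p$. Fix $s\in(p,d)$ and large constants $M,k_0$. We discard three groups of terms from $T^*$.

- Those with $\lambda_k<\lambda_{k/4}/M$ sum to at most $4T^*/M$.
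- Those with $\lambda_k>M\lambda_{k/4}$ have total norm $\lesssim M^{1-d/s}\|T^*\|_p$, by (2) and Lemma 2.
- Those with $k<k_0$ or $\lambda_k>2^k$ have total norm $\lesssim1$, because $\|\lambda_k\|_d\le1$.

For large $M$, the first two groups are absorbed. Give each remaining nonzero term the *class* $l=\lfloor\log_2\lambda_k\rfloor\ge0$. Let $k_l(\omega)$ be the largest remaining $k$ of class $l$, omitting $l$ if there is none. Then
$$\|T_\mu\|_p\lesssim1+\Big\|\sum_l2^lk_l\Big\|_p.\tag{5}$$

The ancestor $q$ of $q(\omega)$ of generation $k_l$ satisfies $\mu[q]\le2^{-dl}|q|$. Summing over the maximal such cubes within any given cube verifies the hypothesis of the placement principle. We obtain a witness $y_l(\omega)\in q$ with
$$\operatorname{law}(y_l)\le2^{-dl}\,dx.\tag{6}$$

*Step 2: Trajectories.* Write $x(t)$ for the trajectory ending at $x$ at time $1$. Let $g=|\nabla v_t|$, let $g_r(x)$ be its average over $B(x,r)$, and let $\mathcal Mg$ be its Hardy–Littlewood maximal function. Comparing averages of $v_t$ over balls gives, at Lebesgue points,
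$$|v_t(x)-v_t(y)|\le\int_0^{|x-y|}g_r(x)\,dr+C|x-y|\,\mathcal Mg(y).\tag{7}$$
Define
$$G(y)=|\log\operatorname{dist}(y(0),\partial A_0)|+\int_0^1\mathcal Mg(y(t))\,dt .$$
Then $\|G\|_p\lesssim1+\int\|\nabla v_t\|_p\,dt$. Inequality (7) yields the Crippa–De Lellis estimate
$$|y-y'|\le e^{C(G(y)+G(y'))}\,|y(t)-y'(t)|.\tag{8}$$
By (6) and $p<d$, we have $\|\sum_l2^lG(y_l)\|_p\lesssim\|G\|_p$. We may therefore retain in (5) only the terms with $G(y_l)\le ck_l$, for a small constant $c$.

One of $x^\pm$ has the color opposite to that of $y_l$. Split the sum into six parts, according to this choice and to $\log_2k_l$ modulo $3$. We treat one part and call its representative $x$.

The distance $\delta_l(t)=|x(t)-y_l(t)|$ is at least $e^{-G(y_l)}\ge 2^{-k_l/2}$ at time $0$. It is at most $\sqrt d\,2^{-k_l}$ at time $1$. Call $l$ *active* when $2^{-k_l}\le\delta_l\le2^{-k_l/2}$, and then put $z_l=2^{-l}\delta_l\ge2^{-2k_l}$. Integrating $|\dot\delta_l|/\delta_l$ over the active times and using (7), we get
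$$2^lk_l\lesssim2^lG(y_l)+\int_0^1F_l\,dt,\qquad F_l=\frac{1_{\{l\text{ active}\}}}{z_l}\int_0^{2^lz_l}g_r(x(t))\,dr .$$
It remains to show that $\|\sum_lF_l\|_p\lesssim\|g\|_p$ at each fixed time. Positions below are taken at that time. Note that (6) still holds.

*Step 3: Small radii.* Order the active classes of a particle by increasing $k_l$. If $l'$ is the successor of $l$, then $k_{l'}\ge8k_l$, so $\delta_{l'}\le2^{-2k_l}z_l$. For $r\ge\delta_{l'}$ we have $g_r(x)\lesssim\mathcal Mg(y_{l'})$. Hence the radii $r\le z_l$ contribute to $F_l$ at most
$$C\mathcal Mg(y_{l'})+2^{-2k_l}\mathcal Mg(x).$$
For the last active class they contribute at most $\mathcal Mg(x)$. By (6), the total has norm $\lesssim\|g\|_p$.

*Step 4: Large radii.* The rest of $F_l$ is $\lesssim\sum_{i=1}^l2^ig_{2^iz_l}(x)$. Fix $i\ge1$ and $l'\ge-1$, where $-1$ is by convention the successor of the last class. Each particle has at most one active $l\ge i$ with successor $l'$. When it has one, put $B_\omega=B(x,2^iz_l)$. We claim that every ball $B$, of radius $\varrho$, satisfies
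$$\mu\{\omega:B_\omega\subseteq B\}\lesssim2^{-d\max(i,l')}\varrho^d.\tag{9}$$

If $l'\ge0$, then $y_{l'}\in B$, and (6) gives the bound with $2^{-dl'}$. We turn to the bound with $2^{-di}$. Particles with $\delta_l\le\varrho$ have $y_l\in2B$, so their mass is $\lesssim\sum_{l\ge i}2^{-dl}\varrho^d$.

The other particles satisfy $2^{-2k_l}\le\varrho\le2^{-k_l/2}$, so $k_l$ takes boundedly many values. Fix one value $k$. The witnesses of these particles are within $4\cdot2^{-k/2}$ of one another. By (8) and the smallness of $c$, their final positions are within $4\cdot2^{-k/4}$ of one another. They therefore end in boundedly many cubes of generation $k/4$. By Step 1, such a cube determines $l$ up to a bounded error, so only boundedly many classes occur. For each of them $y_l\in2^{l-i+1}B$, and (6) bounds the mass by $C2^{-di}\varrho^d$. This proves (9).

Vitali's lemma and (9) show that averaging over $B_\omega$ has weak type $(1,1)$ with constant $C2^{-d\max(i,l')}$. It is also a contraction on $L^\infty$. By interpolation, the large radii contribute at most
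$$C\sum_{i,l'}2^i\,2^{-(d/p)\max(i,l')}\|g\|_p\lesssim\|g\|_p,$$
where we used $p<d$. ∎

## 5 Elementary Moves

We describe a combinatorial sorting procedure (Section 5.1), and then realize its moves exactly by incompressible flows (Section 5.2).

### 5.1 Sorting

An *$N$-set* is a union of cubes of generation $N$. Given a coloring, a cube is *mixed* if it contains both colors, and *pure* otherwise. A cube is *sorted* if it contains at most one mixed cube of each generation. An $N$-set is *sorted* if $Q_0$ is sorted for its coloring.

A *dyadic order* is an ordering of the generation-$N$ cubes in which every larger cube is an interval. The sorted $N$-sets are exactly the initial segments of dyadic orders. A sorted set has at most $2^d-1$ maximal cubes in each generation, and these numbers are the digits of its volume in base $2^d$.

A *swap* exchanges two cubes of equal size by translation and fixes everything else. A *flip* is a swap of two cubes sharing a face. A swap of side $h$ inside a cube of side $\ell$ is a product of $O(\ell/h)$ flips of side $h$ inside that cube: go along a lattice path and come back.

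**Lemma 6 (Merging).** *Consider the coloring of an $N$-set. Suppose the children of $Q$ are sorted and one color has volume at most $a$ in $Q$. Then $Q$ can be sorted by swaps of cubes of volume at most $a$, with at most $4^d$ swaps per generation and without cutting any pure cube.*

*Merging the mixed subcubes of a cube $R$, children before parents, sorts $R$ by a tame map $\phi$. Each $Q(P)$ can be taken to be either $\phi^{-1}P$ or an initially mixed subcube of $R$.*

*Proof.* There are at most $2^d$ mixed cubes in each generation. Proceed from the finest generation upward. On reaching generation $m$, at most one cube of generation $m+1$ is mixed. Suppose that two or more cubes of generation $m$ are mixed. List all their children, grouped by parent, and permute them into the order black, mixed, white. At most one cube of generation $m$ remains mixed. Before this step, one of these cubes had both a black and a white child, so the children have volume at most $a$. Only children of mixed cubes are moved, so no pure cube is cut.

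During the merge at $Q$, at most $2^d$ cubes of each generation become pure. Their contents originate in $Q$, and afterwards they are only translated. Assign their final positions to $Q$. Assign the finally mixed subcubes of $R$ to $R$. Every other cube is the image of a cube of the same size, to which we assign it. ∎

### 5.2 Exact Flips

In the rest of Section 5 and in Section 6, fields belong to $W^{1,p}(\mathbb R^d)$ and vanish outside a specified closed box. The *cost of a map* is the least cost of such a field having it as time-one map. By a change of time, we may take $\|\nabla v_t\|_p$ constant. Costs are subadditive under composition and invariant under inversion. Shrinking by a factor $h$ multiplies the cost by $h^{d/p}$. Fields with disjoint supports can be run together, and then the $p$-th powers of their costs add.

We also use the following *compactness principle*. Suppose $\|\nabla v^j_t\|_p\le c$ in a fixed box, and pass to a weak-$*$ limit $v$. If $v^j$ carries $f^j$ to $\tilde f^j$, and these converge boundedly in $L^1$ to $f$ and $\tilde f$, then $v$ carries $f$ to $\tilde f$. Indeed, the solutions are bounded and weakly equicontinuous in time. They are therefore compact in $C([0,1];W^{-1,p'})$, which suffices to pass to the limit in the equation.

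**Proposition 7 (Exact Flip).** *The flip of two unit cubes has finite cost within their closed union.*

*Proof.* Let $\mathcal G$ be the group of maps having finite cost in some box. It contains all smooth compactly supported incompressible flow maps. By cutting off potentials, such flows can translate finitely many disjoint closed cubes along paths that keep them disjoint. They can also agree with a given element of $SL_d(\mathbb R)$ on a given box.

*Step 1: Sliding a half-space.* Let $\zeta$ be a smooth cutoff, equal to $1$ on a large ball and independent of $x_2$ near $\{x_2=0\}$. On $\{x_2>0\}$, let $\sigma^t$ be the flow of
$$\big(\partial_2(x_2\zeta),\,-\partial_1(x_2\zeta),\,0,\dots,0\big).$$
Extend $\sigma^t$ by the identity elsewhere. Let $\Theta$ be the linear map that halves $x_2$. Near the hyperplane the field is invariant under $\Theta$. Hence $\psi^t=\sigma^t(\Theta\sigma^t\Theta^{-1})^{-1}$ is a smooth incompressible isotopy, supported in a centered box $V$. Write $\psi=\psi^1$. The map $\sigma^1$ agrees with
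$$\psi\,(\Theta\psi\Theta^{-1})\cdots(\Theta^{j-1}\psi\Theta^{1-j})\tag{10}$$
outside a set whose measure tends to zero as $j\to\infty$.

Let $\Delta=2^{-1/d}\mathrm{Id}$. Choose a smooth flow map $f$ equal to $\Theta\Delta^{-1}$ on $V$. Then $f\Delta=\Theta$ on $V$, so (10) equals $(\psi f\Delta)^j(f\Delta)^{-j}$. For any $u\in\mathcal G$, the map
$$(u\Delta)^j\Delta^{-j}=u\,(\Delta u\Delta^{-1})\cdots(\Delta^{j-1}u\Delta^{1-j})$$
has cost at most $\sum_i2^{-i/p}$ times that of $u$. Taking $u=\psi f$ and $u=f$ bounds the cost of (10) uniformly in $j$, in a fixed box. By compactness, $\sigma^1\in\mathcal G$.

*Step 2: A three-cycle.* Consider the permutations of the unit lattice cubes that have bounded displacement and agree on every ball with some element of $\mathcal G$. They form a group. By Step 1, it contains the tangential shifts of half-spaces. It therefore contains the tangential shifts of the layers $\{z_i=0\}\subset\mathbb Z^d$.

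Take the commutator of the shift of $\{z_2=0\}$ by $2e_1$ and the shift of $\{z_1=0\}$ by $2e_2$. It is a three-cycle in each plane parallel to $e_1,e_2$. For $i=3,\dots,d$ in turn, take a further commutator with a long shift of $\{z_i=0\}$ along $e_1$. The result $\pi$ is a nonempty finite product of disjoint three-cycles of cubes, no two of which touch.

Let $f$ be a smooth flow map that exchanges two cubes of one cycle by translation and fixes all other cubes of the cycles. Then $f\pi f^{-1}\pi^{-1}$ is a single three-cycle. It is unchanged if $\pi$ is replaced by an element of $\mathcal G$ agreeing with $\pi$ on the support of $f$. So it belongs to $\mathcal G$.

*Step 3: The interior.* Fix a dyadic $\delta>0$, and let $Y$ be the boundary layer of width $\delta$ of a unit cube. Subdivide the two cubes, with their layers removed, into much smaller cubes. Scale Step 2 and conjugate it by smooth flows. This realizes, inside the union, every three-cycle of well-separated small cubes. These cycles generate all even permutations, because the cycles $(a\,y\,z),(b\,y\,z),(c\,y\,z)$ generate $(a\,b\,c)$. Hence the exchange $\sigma_{\rm int}$ of the two interiors has finite cost $C_\delta$.

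*Step 4: The boundary layer.* To exchange the two copies of $Y$, sort both by Lemma 6, swap the corresponding maximal cubes, and undo the sorting. Generation $k$ has $O(2^{k(d-1)})$ mixed cubes, each meeting $Y$ in volume $O(\delta2^{-k(d-1)})$. Perform their merges simultaneously. This writes the flip as
$$\sigma_{\rm int}\Pi_1\cdots\Pi_m,$$
where $\Pi_j$ consists of disjoint smaller flips filling a fraction $u_j$ of the union. Summing over the sizes of the swaps and over generations gives
$$\sum_ju_j^{1/p}\lesssim\sum_k2^{-k}\,2^{k(d-1)/p}\big(\delta2^{-k(d-1)}\big)^{\alpha/p}=\delta^{\alpha/p}\sum_k2^{-k/d}.$$
Fix $\delta$ so that the left side is at most $1/2$.

Starting from the identity, define successive approximations by substituting rescaled copies of the previous approximation for the small flips. Their costs satisfy $c_{i+1}\le C_\delta+c_i/2$. The measure of the set on which they differ from the flip is at least halved at each step. Compactness completes the proof. ∎

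Consequently, a swap of side $h$ inside $Q$ costs $\lesssim\ell(Q)h^{d/p-1}$, and the merge of Lemma 6 costs $\lesssim\ell(Q)a^{\alpha/p}$. Two disjoint sorted sets of the same volume $a$ can be exchanged at cost $\lesssim a^{\alpha/p}$, by swapping their maximal cubes.

## 6 Sufficient Conditions

We prove the upper bound by induction on the resolution $N$. We draw two consequences from the inductive hypothesis (Section 6.1), use one of them to remove most of the complexity of a set (Section 6.2), and close the induction (Section 6.3). Until the final limit, all maps permute the cubes of generation $N$ by translations. Costs are taken within $\overline{Q_0}$.

### 6.1 The Inductive Hypothesis

A map is *rigid on $A$* if it translates each cube contained in $A$ onto a cube. To keep track of rigidity, we need a one-sided load. Put $e_A^+[Q]=|A\cap Q|$ if $Q$ is mixed, and $e_A^+[Q]=0$ otherwise. Let
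$$\Phi(w)=w^{1/p}+w^{1/(2p)}.$$

Consider $N$-sets $A$ contained in a cube of generation $2$. Let $\Gamma_N$ be the least constant such that each of them can be mapped onto a sorted set at cost at most $\Gamma_N\Phi(W(e_A))$. Define $\Gamma_N^+$ in the same way, using $e_A^+$ and requiring the map to be rigid on $A$. Both constants are finite, and both vanish for $N=2$. Let $N\ge3$.

**Lemma 8 (Extraction).** *Let $H,H'$ be distinct children of $Q_0$, and let $U\subset H$ be an $N$-set with $|U|<8^{-d}$. There is a map of $H\cup H'$ that fixes $H\setminus U$ pointwise, is rigid on $U$, and carries $U$ onto a sorted subset of $H'$. Its cost is $\lesssim(1+\Gamma^+_{N-1})\Phi(W(e_U^+))$.*

*Proof.* For each cube $b\subset H$ of generation $3$, we have $e^+_{U\cap b}\preceq e_U^+$. Rescaling $H$ to $Q_0$, we can sort $U\cap b$ rigidly within $H$ at the stated cost. Exchange the result with a sorted subset of the corresponding cube of $H'$, and then undo the sorting. The net effect exchanges $U\cap b$ with that subset and fixes everything else. Do this for each $b$, and finish with two generations of merges in $H'$. The additional moves cost $\lesssim|U|^{\alpha/p}\le W(e_U^+)^{1/p}$. ∎

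**Lemma 9 (Exchange).** *Disjoint $N$-sets $E,F$ of equal volume can be exchanged, fixing everything else, at cost $\lesssim(1+\Gamma_{N-1})\Phi(W(e_E)+W(e_F))$.*

*Proof.* List the generation-$N$ cubes of $E$ and of $F$ in a dyadic order. Cut both lists wherever either enters a new cube of generation $3$. This gives boundedly many pairs $(E',F')$ of equal volume.

Each $E'$ is the intersection of $E$ with an order interval. So $e_{E'}$ is dominated by $e_E$ plus two chain loads of mass $|E|=e_E[Q_0]$. Lemma 3 gives $W(e_{E'})\lesssim W(e_E)$, and likewise for $F'$.

Choose a sorted set $Z$ of volume $|E'|$ in a child of $Q_0$ containing neither $E'$ nor $F'$. As in Lemma 8, there are involutions $X$ and $X'$ exchanging $Z$ with $E'$ and with $F'$, respectively, and fixing everything else. The map $XX'X$ exchanges $E'$ and $F'$. ∎

### 6.2 Sorting at All Scales Simultaneously

Write $e^\bullet$ for either $e$ or $e^+$.

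**Proposition 10.** *For each $\eta>0$ there is $C_\eta$, independent of $N$, with the following property. Let $A$ be an $N$-set in a cube $B$ of generation $2$. Put $H=\hat B$ and $w=W(e_A^\bullet)$. There is a map, rigid on $A$ and of cost at most $(C_\eta+\eta\Gamma_{N-1}^+)\Phi(w)$, that carries $A$ to a set $A_0\triangle D$. Here $A_0\subseteq B$ is sorted, and*
$$D\subset H,\qquad |D|\le\eta,\qquad W(e_D^\bullet)\le\eta w .$$
*In the one-sided case, $A_0$ and $D$ are disjoint, and the image of each cube contained in $A$ lies in one of them.*

We divide the sorting into nested jobs, to be run at the same time. A job must pause whenever an outer job deforms its cube. We move a few cubes to a separate region so that these delays cannot accumulate. The moved cubes have small total weight, so Lemma 8 moves them cheaply.

*Proof.* We may assume that $B$ is mixed. We fix a small $\varepsilon$, then a large $K$, then a large $J$. Constants depending on $K$ or $J$ are displayed as such.

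*Step 1: A regularized load.* Let $\theta=\min(1,w)^{1/\alpha}$ and $\kappa=2p/\alpha$. On mixed cubes put
$$\mu[Q]=e_A^\bullet[Q]+\theta\,(k(Q)+1)^{-\kappa}|Q|,$$
and put $\mu[Q]=0$ elsewhere. The second summand is a load with $\|\lambda_k\|_p\le\theta^{\alpha/p}(k+1)^{-2}$. Write $T=T_\mu$ and $\Lambda=(w/\theta)^{1/p}$, so that $\Lambda\ge\theta^{-1/d}$. By Lemma 3(a),
$$W(\mu)\lesssim w,\qquad \mu[Q_0]\le2\theta,\qquad\mu[Q]\le2|Q|,\qquad\lambda_Q\le\theta^{-1/d}(k(Q)+1)^\kappa\tag{11}$$
for all mixed $Q$.

*Step 2: Jobs.* For $\xi\in[0,1]$ and $i\ge1$, put $\Lambda_i=K^{i+\xi}\Lambda$. For a mixed cube $Q\subseteq B$, let $i(Q)$ be the least $i$ with $T(Q)\le\Lambda_i$. For large $K$ we have $i(B)=1$.

The *roots* are $B$ and the mixed cubes $r\subsetneq B$ with $i(r)>i(\hat r)$. The letter $r$ will always denote a root other than $B$. Put $\Lambda_r=\Lambda_{i(\hat r)}$, so that $T(\hat r)\le\Lambda_r<T(r)$.

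The *nodes* of a root $R$ are the mixed cubes $Q\subseteq R$ with $i(Q)=i(R)$. Its *leaves* are the remaining children of its nodes. Each leaf is pure or is a root. Give each root a *default color*: a majority color in the two-sided case, and white in the one-sided case. The *rounded coloring* of $R$ gives each root leaf its default color. In this coloring, one color has volume at most $2\mu[Q]$ in each node $Q$. For $Q=R$, this holds for the non-default color. The *job of $R$* sorts the rounded coloring by Lemma 6. It translates every leaf.

We choose $K$ and $\xi$ so that
$$\sum_r\mu[r]\,T(r)^p\le\varepsilon w.\tag{12}$$
To see that this is possible, note that $T(r)\le2\max(\Lambda_r,\lambda_r)$, where $\lambda_r$ is $\lambda_Q$ for $Q=r$. We have
$$\sum_r\mu[r]\Lambda_r^p\le\sum_i\Lambda_i^p\,\mu\{T>\Lambda_i\},$$
and the average of the right side over $\xi$ is at most $W(\mu)/(p\log K)$. If $\lambda_r>\Lambda_r$, then $\mu[r]\lambda_r^p=|r|\lambda_r^{p-d}\le|r|K^{p-d}w$. Use this bound for generations below some $k_1$, and Lemma 3(d) for the others. For a suitable $\xi$, the sum in (12) is then
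$$\lesssim\big(1/\log K+k_1K^{p-d}+k_1^{1-p}\big)w.$$
Choose $k_1$ and then $K\ge2^{\kappa+1}$ large.

Since $\Lambda_{i(Q)}\le K^2(\Lambda+T(Q))$, we also have
$$\sum_Q\mu[Q]\,\lambda_Q\,\Lambda_{i(Q)}^{p-1}\le C_K\int(\Lambda+T)^p\,d\mu\le C_Kw.\tag{13}$$

*Step 3: The schedule of a single job.* Allot to the merge at a node $Q$ the time
$$\tau_Q=\min\Big(\frac{\lambda_Q}{\Lambda_{i(Q)}},\ \frac1{k(Q)+1}\Big).$$
Let it start at time $1-\sum_{Q\subseteq Q'\subseteq R}\tau_{Q'}\ge0$. Children finish when their parent starts, and the job ends at time $1$.

Its swaps have sides $h\le h_Q:=(2\mu[Q])^{1/d}$. Fix $\gamma>0$ with $\gamma(p-1)<d-p$. Give each swap the time $c\,\tau_Q(h/h_Q)^\gamma$, divided equally among its flips. For small $c$, the swaps fit into the allotted time.

The *energy* $\int\|\nabla v_t\|_p^p\,dt$ of a swap of duration $\tau$ is $\lesssim\ell(Q)^ph^{d-p}\tau^{1-p}$. So the merge at $Q$ has energy $\lesssim\mu[Q]\lambda_Q^p\tau_Q^{1-p}$. By (13) and Lemma 3(d),
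$$\text{the energies of all jobs sum to at most }C_Kw.\tag{14}$$

A root leaf $r$ of $R$ is *blocked* at two kinds of times:

1. when it lies inside a flip in progress, of side at least $\ell(r)$;
2. when a swap of side less than $\ell(r)$ is in progress at a node containing $r$.

Let $b(r)$ and $b'(r)$ be the respective total durations. At all other times, the job of $R$ has moved $r$ only by a translation, and its velocity vanishes on the translate.

The flip in progress at $Q$ occupies volume at most $4\mu[Q]$. Hence $\sum|r|b(r)\le4\sum\tau_Q\mu[Q]$ within each job. By (13),
$$\sum_r|r|\,b(r)\,\Lambda_r^p\le C_Kw.\tag{15}$$

Next let $k=k(r)$ and $L=\log(e/\theta)$. A node $m$ generations above $r$ has $\tau_Q\le(m+1)/(k+1)$. By (11),
$$b'(r)\lesssim\sum_{m\ge1}\frac{m+1}{k+1}\min\big(1,\,2^{-m}\theta^{-1/d}(k+1)^\kappa\big)^\gamma\lesssim\frac{(L+\log(k+1))^2}{k+1}.$$
The $j$-th root below $B$ in a nested sequence satisfies $K^j\Lambda\le T\le\Lambda(k+1)^{\kappa+1}$. So it has $k+1\ge2^j$. Therefore
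$$\sum b'(r)\lesssim L^2\quad\text{along every nested sequence of roots.}\tag{16}$$

*Step 4: Selecting roots.* Let $\beta(r)$ be the sum of $b(r')$ over roots $r\subseteq r'\subsetneq B$. Put $I_r=(\beta(r)-b(r),\beta(r)]$. Choose $s_0\ge0$ with $2^{s_0}J>\max\beta$, and take $u$ uniformly in $[-2^{s_0}J,0)$.

Let $\mathcal U_s$ consist of the roots for which $s\ge0$ is the largest integer such that $I_r$ meets $u+2^sJ\mathbb Z$. This requires $s\le s_0$, and has probability at most $b(r)/(2^sJ)$. By (15), for large $J$ there is a choice of $u$ with
$$\sum_{r\in\mathcal U_s}|r|\Lambda_r^p\le\varepsilon_sw,\qquad\text{and hence}\qquad\sum_{r\in\mathcal U_s}|r|\le\varepsilon_s\theta,\tag{17}$$
for all $s$, where $\varepsilon_s=2^{-s/2}\varepsilon$. Call these roots *selected*. They have two properties.

(i) Along a nested sequence of consecutive unselected roots, $\sum b(r)\le J$.

(ii) Strictly between two nested members of $\mathcal U_s$ lies a member of some $\mathcal U_{s'}$ with $s'>s$.

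Property (i) holds because the union of the corresponding intervals misses $u+J\mathbb Z$. Property (ii) holds because an even multiple of $2^sJ$ lies between any two odd multiples.

*Step 5: Storing the selected roots.* Let $B'\ne B$ be another child of $H$. We move the selected roots to $B'$ in stages, in order of decreasing $s$. Each leaves behind a white *hole*. The union $Z$ of the stored cubes will always be sorted. Holes made later in a stored cube are still counted as part of $Z$.

For $Q\subseteq B$, let $Q^\circ$ be its current copy. This is its translate within the smallest stored root containing it, or $Q$ itself if there is no such root. For $Q\supseteq B$, put $Q^\circ=Q$. The hole $\bar r$ of a stored root is a child of $(\hat r)^\circ$.

At stage $s$, the cubes $r^\circ$ with $r\in\mathcal U_s$ are disjoint by (ii). Apply Lemma 8 to their union $U$, with $H'$ white. The old set $Z$ lies in one child of $B'$. Exchange the new sorted set into another child, and merge at $B'$, treating the stored cubes as black. This leaves $H'$ white again. By (17), the last two moves cost $\lesssim(\varepsilon_s\theta)^{\alpha/p}$.

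To estimate $W(e_U^+)$, define at each stage a load $\mu^\circ$ as the sum of three parts:

- the load $\mu$, with each destination $Q$ replaced by $Q^\circ$;
- the masses $2|r|(\delta_{r^\circ}+\delta_{\bar r})$, for each stored root $r$;
- the chain load of mass $\theta$ along the mixed cubes of $Z$, if $Z$ is nonempty.

Since $\mu[r]\le2|r|$, the holes compensate for the removed mass. Thus $\mu^\circ[Q^\circ]\ge\mu[Q]$. A cube $P$ containing a stored cube is either tiled by stored cubes or mixed for $Z$. In both cases $\mu^\circ[P]\ge\min(\theta,|P|)$. For a stored root, this and (11) give
$$T_{\mu^\circ}(r^\circ)\le2\theta^{-1/d}+k(r)+1\lesssim T(\hat r).$$
It follows that, for all mixed $Q$ and stored $r$,
$$T_{\mu^\circ}(Q^\circ)\lesssim T(Q),\qquad T_{\mu^\circ}(r^\circ)+T_{\mu^\circ}(\bar r)\lesssim\Lambda_r.\tag{18}$$
Together with (17) and Lemma 3(e), this gives $W(\mu^\circ)\lesssim w$. These constants do not depend on the stage, on $K$, or on $J$.

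Just before stage $s$, we have $e_U^+\preceq\sum_{r\in\mathcal U_s}|r|\delta_{(\hat r)^\circ}$. By (17), (18) and Lemma 3(b,c), $W(e_U^+)\lesssim\varepsilon_s^\alpha w$. All stages together therefore cost
$$\lesssim\varepsilon^{\alpha/(2p)}(1+\Gamma^+_{N-1})\Phi(w).\tag{19}$$

*Step 6: Running all jobs together.* Run the job of each root $R$ in $R^\circ$, with the swaps already fixed in Step 2. Holes take the place of stored leaves.

Define the combined field in $R^\circ$ recursively. Run the job of $R$ on its schedule. For each unselected root leaf $r$, run the combined field of $r$ in the current position of that leaf, pausing it whenever $r$ is blocked. Start simultaneously in $B$ and in all stored cubes, which are disjoint.

The fields in use at any time have disjoint supports. Each pause ends with the paused cube exactly translated. Hence the final map $\phi$ is the same as if the jobs were performed one after another, innermost first. By (i) and (16), the total duration is at most $1+J+CL^2$. By (14) and Hölder's inequality, $\phi$ costs at most
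$$C_{K,J}\,L^2w^{1/p}\le C'_{K,J}\,\Phi(w).\tag{20}$$

The map $\phi$ is tame. Indeed, let $\phi(R^\circ)$ be the smallest root image containing a cube $P$, and use the assignment of Lemma 6 for the job of $R$. Inner jobs preserve the leaves of $R$, so they do not affect $\phi^{-1}P$. Each cube receives assignments from only one job. If no root image contains $P$, take $Q(P)=P$.

*Step 7: The remainder.* Let $A'$ be the final black set. Let $A_0$ be the black set of the rounded coloring of $B$ after its job, and put $D=A'\triangle A_0$. Define
$$\nu=\sum_r2\mu[r]\,\delta_{r^\circ}+\sum_{r\text{ selected}}|r|(\delta_{r^\circ}+\delta_{\bar r}).$$
By (12) and (17), $\nu$ has mass $\lesssim\varepsilon$. With (18) and Lemma 3(c), they also give $W(\nu)\lesssim\varepsilon^\alpha w$.

Let $\chi_r$ be the chain load of mass $2\mu[r]$ from $\phi(r^\circ)$ along the mixed cubes of its sorted rounded coloring. We claim that
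$$e_D^\bullet\preceq\phi_\#\nu+\sum_r\chi_r.\tag{21}$$

The non-default color in $r^\circ$ has volume at most $\mu[r]$ plus the volume of the holes in $r^\circ$. This is at most $\nu[r^\circ]$. Hence, on a cube $P$ tiled by the final leaves of a job, the true and rounded colorings differ in volume at most $\phi_\#\nu[P]$. There are three cases.

- If $P$ lies in the image of a pure leaf or of a hole, then $e_D^\bullet[P]=0$.
- If $P$ is tiled by final leaves of $B$, or lies in no root image, then $|D\cap P|\le\phi_\#\nu[P]$.
- If $P$ is tiled by final leaves of a root $r$, then $1_{A_0}$ is constant on $P$. The rounded coloring is either pure on $P$ or has non-default volume at most $\chi_r[P]$.

This proves (21) in the two-sided case. In the one-sided case, a cube that is black in a rounded coloring is truly black, and so has $e_D^+=0$. Moreover, $A_0\subseteq A'$, and $A_0$ avoids every $\phi(r^\circ)$. So (21) holds in that case too.

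By Lemma 3(b,e,f) and (12),
$$W(e_D^\bullet)\lesssim W(\nu)+\sum_r\mu[r]\lambda_r^p\lesssim\varepsilon^\alpha w.$$
The second case, with $P=Q_0$, gives $|D|\lesssim\varepsilon$. Each cube contained in $A$ lies in a pure leaf. That leaf is only translated, and it ends either inside $A_0$ or disjoint from $A_0$. Taking $\varepsilon$ small and adding (19) and (20) completes the proof. ∎

### 6.3 Closing the Induction

**Proposition 11.** *The constants $\Gamma_N^+$ and $\Gamma_N$ are bounded independently of $N$.*

*Proof.* Apply Proposition 10 in the one-sided case, with $\eta<8^{-d}$. Extract $D$ to $H'$ by Lemma 8, and merge at $Q_0$. The last move costs $\lesssim|A|^{\alpha/p}\le w^{1/p}$. The composition is rigid on $A$. Hence
$$\Gamma_N^+\le C_\eta+C\eta^{1/(2p)}\,\Gamma_{N-1}^+.$$

In the two-sided case, let $A'=A_0\triangle D$. Choose a sorted $N$-set $A_1$ with $|A_1|=|A'|$ that contains $A_0$ or is contained in it. The sets $E=A'\setminus A_1$ and $F=A_1\setminus A'$ have the same volume, at most $2|D|$. On a cube that is pure for both $A_0$ and $A_1$, each of them is empty or agrees with $D$ or its complement. So $e_E$ and $e_F$ are dominated by $e_D$ plus two chain loads of mass $2|D|$. Lemma 3 gives $W(e_E)+W(e_F)\lesssim\eta w$. Exchanging $E$ and $F$ by Lemma 9 produces $A_1$. Hence
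$$\Gamma_N\le C_\eta+\eta\,\Gamma_{N-1}^++C\eta^{1/(2p)}\,\Gamma_{N-1}.$$
For small fixed $\eta$, the two recursions give uniform bounds. ∎

*Proof of Theorem 1.* The lower bound follows from Proposition 5 and (1). It also applies to no-slip fields, which extend periodically.

For the upper bound, let $E,F$ be disjoint measurable sets of equal volume. Let $E_N$ be the union of the generation-$N$ cubes more than half filled by $E$, and define $F_N$ likewise. These sets are disjoint and converge to $E$ and $F$ in measure. Also $e_{E_N}\preceq2e_E^N$ and $e_{F_N}\preceq2e_F^N$. Trim the larger by an order interval so that the volumes agree. This adds only chain loads with $W\lesssim1$.

Now apply Lemmas 4 and 9, Proposition 11, and compactness. If a bounded density is constant on $E$ and on $F$, we can exchange these two values, leaving the density unchanged elsewhere, at cost
$$\lesssim1+\|S_E\|_p+\|S_F\|_p.$$

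Starting from $\rho$, we put the phases in their slabs one at a time. Split the wrongly occupied part of the current slab according to the phase occupying it. Cut the misplaced part of the current phase by hyperplanes $\{x_1=\text{const}\}$ into pieces of matching volumes, and exchange the corresponding pieces. This takes at most $n^2$ exchanges. Each set involved is a Boolean combination of the original phases and of a number of slabs bounded in terms of $n$. By (1) and (4), the total cost is at most $C(d,p,n)(1+\|S_\rho\|_p)$. All the fields vanish on $\partial Q_0$. Reversing time carries $\rho^\flat$ to $\rho$. ∎

## 7 Special Cases

We now specialize Theorem 1, still assuming $1<p<d$. Write $p^*=dp/(d-p)$, so that $\alpha/p=1/p^*$. For the enstrophy in three dimensions, $p^*=6$.

### 7.1 Dispersing a Dilute Phase

For $0<\theta\le1/4$ and $k\ge1$, consider the sets of volume $\theta$ that fill at most a fraction $2\theta$ of each cube of generation $k$. Let $c(\theta,k)$ be the infimal cost of reaching such a set from a slab.

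**Corollary 12.** *Uniformly in $\theta$ and $k$, we have $1+c(\theta,k)\asymp1+k\,\theta^{1/p^*}$.*

*Proof.* On any admissible set $A$, we have $S_A\ge k(2\theta)^{-1/d}$. This gives the lower bound. For the upper bound, place one cubical droplet of relative volume $\theta$ in each cube of generation $k$. The inner sum in (3) at generation $j$ is at most $\min(\theta,C2^{k-j})$. Hence $\|S_A\|_p\lesssim k\theta^{1/p^*}+1$. ∎

In three dimensions, the enstrophy distance is thus of order $k\theta^{1/6}$ whenever this quantity is large. For comparison, the estimate of Iyer et al. (2014, Lemma 2.6), which applies under a weaker mixing requirement, has the factor $\theta^{1/2}$.

### 7.2 Logarithmic Regularity

Consider the condition
$$\|1_A(\cdot+h)-1_A\|_{L^1}\le C\,\big|\log|h|\big|^{-\gamma}\qquad(|h|\le1/3).\tag{22}$$
Bruè and Nguyen (2021, Remark 2.2) show that bounded divergence-free $W^{1,p}$ fields produce (22) with $\gamma=p$ from $BV$ data.

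**Corollary 13.** *If $A$ satisfies (22) with some $\gamma>p^*$, then $A$ is reachable from a slab. There is a set satisfying (22) with $\gamma=p^*$ that is not reachable from a slab.*

*Proof.* Condition (22) bounds the inner sum in (3) by $C(k+1)^{-\gamma}$. This proves the first claim.

For the second, let $\theta_j=2^{-jp^*}$. Let $A_j$ consist of one cubical droplet of relative volume $\theta_j$ in each cube of generation $2^j$. Put $A=\bigcup_{j\ge j_0}A_j$, with $j_0$ so large that $|A|\le1/4$. The left side of (22) is at most
$$\sum_j\min\big(2\theta_j,\,C2^{2^j}|h|\big)\lesssim\big|\log|h|\big|^{-p^*}.$$
For $2^{j-1}<k\le2^j$, at least half of the cubes of generation $k$ are at most half black. Each of them has $e_A[Q]\lambda_Q^p\ge\theta_j^\alpha|Q|=2^{-jp}|Q|$. So every $j\ge j_0$ contributes at least a fixed positive amount to the sum in Lemma 3(d). By Lemma 4, $S_A\notin L^p$. ∎

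Since $p^*>p$, this unreachable set has a finite Bruè–Nguyen seminorm of order $p$. Thus $S_A\in L^p$ is an obstruction that their estimate does not detect.

## 8 Discussion

For finitely many phases and $1<p<d$, Theorem 1 identifies the reachability class of a layered state and the size of the distance to that state. In particular, it tells us which final states are available in the three-dimensional enstrophy-penalized mixing problem with layered initial data, and roughly what each costs. The same class is obtained from any initial density with $S_\rho\in L^p$, since reachability is an equivalence relation.

Three questions remain. The first is the range $p\ge d$, which includes the planar enstrophy. Both halves of our proof use the power gain available when $p<d$. The second is the case of densities with a continuum of values. The third is the classification of the remaining reachability classes, on which $S_\rho\notin L^p$.
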